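# Statistical Learning under Nonstationary Processes Needs No β-Mixing Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for learning VC classes from dependent data are usually stated in terms of the rate at which the $\beta$-mixing coefficients decay. We ask whether these coefficients have to decay at all, and show that they do not. It is enough that one of them is less than $1$, its largest possible value. The rate of learning is then set by the strong mixing coefficients $\alpha_k$, which can be far smaller. In particular, if $\beta_k<1$ for some $k$ and $\alpha_k=O(k^{-r})$ with $r>1$, then every bounded VC subgraph class has uniform deviations of order $\sqrt n$, and a parameter-free method tracks drifting marginal distributions at the rate known for independent data. For $r\le 1$ we obtain the best possible exponent for the uniform deviations. For stationary processes with $r>1$, we obtain a uniform central limit theorem with no rate assumed for $\beta_k$.

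## 1 Introduction

We consider a learner that receives data points one at a time. Before each point arrives, the learner commits to a predictor from a fixed class, and it then pays the loss of that predictor on the point. The points may be dependent, and their marginal distributions may change. Performance is measured by the cumulative excess risk, relative to the best predictor for each marginal distribution.

Hanneke and Yang (2019) showed that this quantity grows sublinearly for every bounded VC subgraph class, provided the cumulative drift is $O(T^\gamma)$ with $\gamma<1$ and the $\beta$-mixing coefficients are $O(k^{-r})$. Their bound is $O(T^{1-(1-\gamma)r/(3+3r)})$, which becomes trivial as $r\to0$. We ask whether the decay of the $\beta$-mixing coefficients is really what makes learning possible. Two lines of earlier work bear on this question.

The first treats general VC classes, and compares separated blocks of data with independent copies in total variation. Yu (1994) and Karandikar and Vidyasagar (2002) obtained rates of uniform convergence in this way. Arcones and Yu (1994) proved a uniform central limit theorem for bounded VC subgraph classes when $\beta_k=O(k^{-r})$ with $r>1$. Doukhan, Massart and Rio (1995) and Rio (1998) worked with summable coefficients. Later developments include nonstationary processes (Kuznetsov and Mohri, 2017; Brock and Nagler, 2026), long-range dependence (Deb and Mukherjee, 2024), and bounds in which mixing enters only through lower-order terms (Ziemann et al., 2024). The comparison costs one $\beta$-mixing coefficient per block, so a polynomial rate of convergence obtained by this method requires polynomial decay of these coefficients.

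The second line uses only the weaker strong mixing, or $\alpha$-mixing, coefficients (Andrews and Pollard, 1994; Ben Hariz, 2005; Scholze and Steland, 2024; Dedecker et al., 2026). It assumes quantitative bounds on bracketing numbers, which the VC dimension does not provide. For general countable VC classes, Adams and Nobel (2010) proved a uniform law of large numbers under stationary ergodic sampling, necessarily without a rate.

The results closest in spirit to ours come from the general theory of mixing. For a stationary, strongly mixing process, either $\beta_k\to0$ or $\beta_k=1$ for all $k$. This zero–one law goes back to Volkonskii and Rozanov, and was extended by Berbee and by Bradley (see Bradley, 2005, Section 4). It gives no rate, and it is false without stationarity. For Harris recurrent Markov chains, regeneration converts strong mixing rates into moments of return times, and hence into $\beta$-mixing rates (Bolthausen, 1982; Rio, 2017, Chapter 9). No such conversion holds for general processes. Section 4 gives processes with $\alpha_k\le2^{-k}$ for which $\beta_k$ is of order $1/\ln k$, or equals $1/2$ for all $k$.

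We show that VC classes nevertheless behave as though the conversion were available. Once a single $\beta$-mixing coefficient is less than $1$, the exponents depend only on the strong mixing rate. We assume neither stationarity, nor a Markov property, nor any bracketing condition.

### 1.1 Definitions and Summary of Main Result

Fix a measurable space $\mathcal Z$ and a class $\mathcal F$ of measurable functions $f:\mathcal Z\to[0,1]$, which represent the losses of the available predictors. We suppose that the pseudo-dimension $d$ of $\mathcal F$, the VC dimension of its subgraphs, satisfies $1\le d<\infty$. To avoid questions of measurability, we take $\mathcal F$ to be countable.

The data are $\mathcal Z$-valued random variables $Z_1,Z_2,\ldots$, with marginal distributions $P_1,P_2,\ldots$. We write $P_tf=\int f\,dP_t$, and $\mathbb P_S$ for the law of $(Z_t)_{t\in S}$. Intervals of times are subsets of $\mathbb N$. Let $\Delta_1=0$, and for $t\ge2$ let $\Delta_t\ge\sup_{f\in\mathcal F}|P_tf-P_{t-1}f|$. Following Hanneke and Yang, we suppose that for some $\gamma\in[0,1)$,
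$$\sum_{t=1}^T\Delta_t=O(T^\gamma).\tag{1}$$

With $\|P-Q\|=\sup_B|P(B)-Q(B)|$, the mixing coefficients are
$$\alpha_k=\sup_{t\ge1}\ \sup\big\{|\mathbb P(B\cap B')-\mathbb P(B)\mathbb P(B')| : B\in\sigma(Z_u:u\le t),\ B'\in\sigma(Z_u:u\ge t+k)\big\},$$
$$\beta_k=\sup_{t\ge1}\big\|\mathbb P_{[1,t]\cup[t+k,\infty)}-\mathbb P_{[1,t]}\times\mathbb P_{[t+k,\infty)}\big\|.$$
Both are nonincreasing in $k$, and $2\alpha_k\le\beta_k\le1$. We suppose that for some $A\ge1$ and $r>0$,
$$\alpha_k\le Ak^{-r}\quad\text{for all }k\in\mathbb N,\tag{2}$$
and that for some $k_0\in\mathbb N$ and $c\in(0,1]$,
$$\beta_{k_0}\le1-c.\tag{3}$$

The learning method is a standard aggregation over window lengths. Let $\hat f_1\in\mathcal F$ be arbitrary. For $i\ge0$, epoch $i$ is the interval $(N,2N]$, where $N=2^i$. For each $m\in\{1,2,4,\ldots,N\}$, cut the epoch into blocks of length $m$. For a block $B$, let $B^-$ be the $m$ times immediately before it. For all $t\in B$, let $f_{t,m}$ be the first member of $\mathcal F$, in a fixed enumeration, that minimizes $\sum_{u\in B^-}f(Z_u)$ to within $1$. At time $t$, draw $m$ with probability proportional to
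$$\exp\Big(-\sqrt{8\ln(i+1)/N}\sum_{u=N+1}^{t-1}f_{u,m}(Z_u)\Big),$$
and set $\hat f_t=f_{t,m}$. The method uses none of $\gamma,A,r,k_0,c$. For independent data, adaptation to unknown drift has been studied by Mazzetto and Upfal (2023) and by Huang and Wang (2025).

**Theorem 1.** *If (1), (2) and (3) hold, then*
$$\sum_{t=1}^T\mathbb E\big[\hat f_t(Z_t)\big]-\sum_{t=1}^T\inf_{f\in\mathcal F}P_tf=\begin{cases}O\Big(T^{\frac{2+\gamma}{3}}\Big)&\text{if }r>1,\\[4pt] O\Big(T^{1-\frac{(1-\gamma)r}{1+2r}+\varepsilon}\Big)\ \text{ for every }\varepsilon>0&\text{if }r\le1.\end{cases}$$

For $r>1$ this is the rate for independent data. The hypotheses of Hanneke and Yang imply ours with the same $r$, and our exponent is smaller than theirs for every $r$. Under their hypotheses, that improvement can also be reached by classical blocking. Our contribution is that it holds under (3) in place of any decay of $\beta_k$.

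Theorem 1 rests on a maximal inequality. For a finite set $S\subset\mathbb N$ and a class $\mathcal G$ of bounded functions, define
$$X_S(g)=\sum_{t\in S}\big(g(Z_t)-P_tg\big),\qquad D_{\mathcal G}(S)=\sup_{g\in\mathcal G}|X_S(g)|.$$

**Theorem 2.** *Suppose (2) and (3) hold, and let $S\subset\mathbb N$ have $n\ge1$ elements.*

*(i) If $r\le1$, then for every $\varepsilon>0$ there is a constant $C=C(d,A,r,c,\varepsilon)$ such that*
$$\mathbb E D_{\mathcal F}(S)\le Ck_0\,n^{\frac1{1+r}+\varepsilon}.$$

*(ii) If $r>1$, there are constants $C_0=C_0(A,r)$, $C=C(d,A,r,c)$ and $\xi=\xi(d,r)>0$ such that*
$$\mathbb E D_{\mathcal F}(S)\le C_0\sqrt{dn}+Ck_0\,n^{\frac12-\xi}.$$

Section 2 proves both theorems. Section 3 gives two further consequences for $r>1$, including the uniform central limit theorem. Section 4 shows that in Theorem 2 the exponent $1/(1+r)$ cannot be lowered and condition (3) cannot be dropped.

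## 2 Proof of Theorem 1

Throughout, $p=1+r$. We call a nonempty class $\mathcal G$ *admissible* if it is contained in $\mathcal F$ or in $\{f-f':f,f'\in\mathcal F\}$.

We begin with two standard lemmas. The first follows from the bound $e(d+1)(2e/\delta)^d$ on $L_1$ packing numbers (Haussler, 1995).

**Lemma 1.** *For every probability measure $Q$ and every $\delta\in(0,1]$, the class $\mathcal F$ has a $\delta$-cover in $L_1(Q)$ consisting of at most $(30/\delta)^d$ of its members. Consequently, an admissible class contains at most $(60/\delta)^{2d}$ functions at pairwise $L_1(Q)$ distances greater than $2\delta$.*

The second concerns finitely many functions and uses only strong mixing. Appendix A derives it from known inequalities.

**Lemma 2.** *Suppose (2) holds. There is a constant $C=C(A,r)\ge1$ such that the following hold for every set $S$ of $n\ge1$ times and all measurable functions $g:\mathcal Z\to[-1,1]$.*

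*(a) If $r<1$, then $\mathbb E|X_S(g)|\le Cn^{1/p}$.*

*(b) If $r>1$ and $\theta=1-1/r$, then $\mathbb E X_S(g)^2\le C\sum_{t\in S}(P_t|g|)^\theta$.*

*(c) If $r>1$, and $\mathcal G$ consists of $N$ such functions, each with $\frac1n\sum_{t\in S}P_t|g|\le v$, then*
$$\mathbb E D_{\mathcal G}(S)\le C\Big(\sqrt{nv^\theta\ln(2N)}+Nn^{1/p}\Big).$$

The main argument never compares more than a constant number of blocks with independent copies. We divide an interval into $\ell$ parts, divide each part again, and continue down to single points. Lemma 3 shows that, if the parts were independent, it would be unlikely for any function to have unusually large deviations on many of them. Lemma 4 shows that at most nodes of this tree the parts are close enough to independent for that conclusion to persist, outside an event of small constant probability. Lemma 5 controls the exceptional event by strong mixing.

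The next lemma uses a ghost sample much larger than the original sample, a device also used by Devroye (1982).

**Lemma 3.** *Let $\varepsilon\in(0,1]$ and $s=\lceil 2d+(2d+1)/\varepsilon\rceil$. Let $\mathcal G$ be admissible, and let $S_1,\ldots,S_s$ be disjoint sets of at most $b$ times each, where $b\ge1$. Suppose that $\sigma\ge1$ and that $\mathbb E|X_{S_i}(g)|\le\sigma$ for all $i$ and all $g\in\mathcal G$. Then, under $\mathbb P_{S_1}\times\cdots\times\mathbb P_{S_s}$, the event*
$$\big\{\exists g\in\mathcal G:\ |X_{S_i}(g)|>8sb^\varepsilon\sigma\text{ for all }i\le s\big\}$$
*has probability at most $2(120s)^{2d}/b$.*

*Proof.* We may suppose that the $S_i$ are nonempty. Let $K=\lceil b^\varepsilon\rceil$ and $\tau=8sb^\varepsilon\sigma$, so that $\tau\ge4sK\sigma$. Take $K$ copies of each block $(Z_t)_{t\in S_i}$, with all $sK$ copies independent. Let $X_{i,k}(g)$ be the value of $X_{S_i}(g)$ on the $k$th copy. For $\mathbf k\in\{1,\ldots,K\}^s$, let $E_{\mathbf k}$ be the event that some $g\in\mathcal G$, called a witness, satisfies
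$$|X_{i,k_i}(g)|>\tau\quad\text{and}\quad|X_{i,k}(g)|\le\tau/2\qquad\text{for all }i\text{ and all }k\ne k_i.$$

Condition on the first copies. If the event in the statement occurs for them, select the first $g$ that realizes it. By Markov's inequality, the conditional probability that $|X_{i,k}(g)|>\tau/2$ for some $i$ and some $k\ge2$ is at most $2sK\sigma/\tau\le1/2$. The probability to be bounded is therefore at most $2\mathbb P(E_{(1,\ldots,1)})$. By symmetry, this equals
$$2K^{-s}\,\mathbb E\big|\{\mathbf k:E_{\mathbf k}\text{ occurs}\}\big|.$$

Let $\mu$ be the sum of the unit masses at all points of all the copies and of the measures $P_t$ for $t\in\bigcup_iS_i$. Its total mass is at most $2sbK$. If $g$ and $g'$ witness $E_{\mathbf k}$ and $E_{\mathbf k'}$, and $k_i\neq k_i'$, then
$$\int|g-g'|\,d\mu\ge|X_{i,k_i}(g)-X_{i,k_i}(g')|>\tau/2\ge2.$$
By Lemma 1 with $\delta=1/(2sbK)$, at most $(120sbK)^{2d}$ of the events $E_{\mathbf k}$ occur. Finally, $K^{2d-s}\le b^{-2d-1}$ by the choice of $s$. ∎

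Next, fix an integer $\ell\ge3$. A *node* is an interval $((i-1)\ell^h,i\ell^h]$ with $i\ge1$ and $h\ge0$. A node $I$ with $|I|>1$ is the union of $\ell$ consecutive nodes $I_1,\ldots,I_\ell$ of equal length, its *children*. Write $I_j^+=I_{j+2}\cup\cdots\cup I_\ell$.

We call such a node *$(\delta,M)$-regular* if for each $j\le\ell-2$ there is an event $G_j$, determined by the data in $I_j\cup I_j^+$, such that $\mathbb P(G_j^c)\le\delta$ and
$$\mathbb P(B\cap G_j)\le M\,\big(\mathbb P_{I_j}\times\mathbb P_{I_j^+}\big)(B)\tag{4}$$
for every event $B$ determined by those data. Otherwise we call it irregular. Here events are identified with measurable sets of data values.

The following lemma is our substitute for the zero–one law. Its proof adds a telescoping, or energy increment, argument to the idea behind that law.

**Lemma 4.** *Suppose (2) holds and $\beta_1\le1-c$. For every $\delta\in(0,1)$ there are $M\ge1$ and $L$, depending only on $\ell,\delta,A,r,c$, such that for every $\bar h\ge0$ the irregular nodes contained in $(0,\ell^{\bar h}]$ have total length at most $L\ell^{\bar h}$.*

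*Proof.* Regard $\mathbb P$ as the law of the whole sequence, and let $\mathbb Q_t=\mathbb P_{[1,t]}\times\mathbb P_{(t,\infty)}$. Then $\|\mathbb P-\mathbb Q_t\|\le1-c$. For $w\in\mathbb N$, define
$$\varphi_t(w)=\max\Big\{\mathbb P(B)-\frac2c\,\mathbb Q_t(B):\ B\text{ is determined by the data in }(t-w,t+w]\Big\}.$$
By the Hahn decomposition, the maximum is attained at some event $H_{t,w}$. The function $\varphi_t$ is nondecreasing, with values in $[0,1]$. Since $\varphi_t(w)\ge0$, we have $\mathbb Q_t(H_{t,w})\le c/2$, and hence
$$\mathbb P(H_{t,w})\le1-c/2.\tag{5}$$
Let $W\ge w$, and let $B$ be determined by the data in $(t-W,t+W]$. Using the disjoint union of $B\setminus H_{t,w}$ and $H_{t,w}$ as a candidate in the definition of $\varphi_t(W)$ gives
$$\mathbb P(B\setminus H_{t,w})\le\frac2c\,\mathbb Q_t(B)+\varphi_t(W)-\varphi_t(w).\tag{6}$$

Choose positive integers $m$ and $u$ with $(1-c/2)^m\le\delta/4$ and $\ell^u\ge3m$. Set $M=8m/(c\delta)$. Choose an integer $h_0\ge u+1$ with $mA\ell^{-r(h_0-1-u)}\le\delta/4$.

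Consider a node $I$ of length $\ell^h$ with $h\ge h_0$, and put $w=\ell^{h-1-u}$. Fix $j\le\ell-2$ and let $Q=\mathbb P_{I_j}\times\mathbb P_{I_j^+}$. Let $B$ be the positive set in a Hahn decomposition of $\mathbb P_{I_j\cup I_j^+}-MQ$. Then $Q(B)\le1/M$, and $G_j=B^c$ satisfies (4). It remains to bound $\mathbb P(B)$.

Write $I_{j+1}=(t_0,t_0+\ell^{h-1}]$. For $x\in\{1,\ldots,w\}$, consider the times $t_i=t_0+x+3(i-1)w$, where $1\le i\le m$. They lie in $I_{j+1}$, and they are distinct as $(x,i)$ varies. For fixed $x$, the windows $(t_i-w,t_i+w]$ are more than $w$ apart. By (5) and repeated use of the definition of $\alpha_w$,
$$\mathbb P\Big(\bigcap_{i\le m}H_{t_i,w}\Big)\le(1-c/2)^m+m\alpha_w\le\delta/2.$$
Each $t_i$ separates $I_j$ from $I_j^+$, so $\mathbb Q_{t_i}(B)=Q(B)\le1/M$. Also, $I\subset(t_i-\ell^h,t_i+\ell^h]$. Thus (6) gives
$$\mathbb P(B)\le\frac\delta2+\sum_{i\le m}\mathbb P(B\setminus H_{t_i,w})\le\frac{3\delta}4+\sum_{i\le m}\big(\varphi_{t_i}(\ell^h)-\varphi_{t_i}(w)\big).$$
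Averaging over $x$, we obtain
$$\mathbb P(B)\le\frac{3\delta}4+\frac1w\sum_{t\in I}\big(\varphi_t(\ell^h)-\varphi_t(\ell^{h-1-u})\big).$$

If $I$ is irregular, then $\mathbb P(B)>\delta$ for some $j$, and therefore
$$|I|=\ell^{u+1}w\le\frac{4\ell^{u+1}}\delta\sum_{t\in I}\big(\varphi_t(\ell^h)-\varphi_t(\ell^{h-1-u})\big).$$
Each $t$ lies in one node of each length, and by telescoping,
$$\sum_{h\ge h_0}\big(\varphi_t(\ell^h)-\varphi_t(\ell^{h-1-u})\big)\le u+1.$$
The nodes with $h<h_0$ have total length at most $h_0\ell^{\bar h}$. So we may take $L=h_0+4(u+1)\ell^{u+1}/\delta$. ∎

We can now pass from bounds for individual functions to a uniform bound, at the cost of a factor $n^\varepsilon$. The step that squares a tail probability by finding two separated children is familiar from renormalization arguments in percolation and from the Hoffmann-Jørgensen inequality.

**Lemma 5.** *Suppose (2) and (3) hold. Let $\varepsilon\in(0,1]$, let $\mathcal G$ be admissible, and let $S$ be a set of $n$ times. Suppose $\Lambda\ge1$ and*
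$$\mathbb E|X_{S'}(g)|\le\Lambda|S'|^{1/p}\qquad\text{for all }S'\subset S\text{ and }g\in\mathcal G.$$
*Then $\|D_{\mathcal G}(S)\|_p\le Ck_0\Lambda n^{1/p+\varepsilon}$, where $C=C(d,A,r,c,\varepsilon)$.*

*Proof.* Put $\omega=1/p+\varepsilon$.

*Reductions.* Along any increasing sequence of times with spacings at least $k_0$, the process satisfies (2) and has $\beta_1\le1-c$. By splitting $S$ into residue classes modulo $k_0$, we may therefore suppose $k_0=1$. It then suffices to find $R\subset S$ with
$$|R|\ge n/2\qquad\text{and}\qquad\|D_{\mathcal G}(R)\|_p\le C\Lambda n^\omega.\tag{7}$$
Indeed, we can apply the same statement to $S\setminus R$, continue in this way, and sum a geometric series. Passing to a subsequence once more, we may suppose $S=\{1,\ldots,n\}$.

*Choice of $R$.* Take $s$ from Lemma 3, let $\ell=\lceil(6s)^{1/\varepsilon}\rceil$, and define $\delta$ by
$$2\ell^{p+1}\sqrt{2\ell\delta}=1.$$
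Take $M$ and $L$ from Lemma 4, and put $b_0=2(120s)^{2d}(\ell M)^s/\delta$. All these constants depend only on $d,A,r,c,\varepsilon$.

Call a node of length greater than $1$ *good* if it is $(\delta,M)$-regular and its children have length at least $b_0$. Otherwise call it *bad*. Choose $\bar h$ with $n\le\ell^{\bar h}<\ell n$. The bad nodes in $(0,\ell^{\bar h}]$ have total length at most $(L+b_0)\ell n$. Let $R$ consist of the times $t\le n$ that lie in at most $\nu_0=2\ell(L+b_0)$ of these nodes. Then $|R|\ge n/2$. Note that $R$ is not random. For a node $I$, write $D_I=D_{\mathcal G}(I\cap R)$.

*An exceptional event at a good node.* Let $I$ be a good node whose children have length $b$, and put $\tau=8s\Lambda b^\omega$. Call indices $j_1<\cdots<j_s$ in $\{1,\ldots,\ell\}$ *separated* if consecutive ones differ by at least $2$. For separated indices, and any event $B$ determined by the data in $I_{j_1}\cup\cdots\cup I_{j_s}$, we have
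$$\mathbb P\big(B\cap G_{j_1}\cap\cdots\cap G_{j_{s-1}}\big)\le M^{s-1}\big(\mathbb P_{I_{j_1}}\times\cdots\times\mathbb P_{I_{j_s}}\big)(B).\tag{8}$$
To see this, note that $G_{j_2},\ldots,G_{j_{s-1}}$ are determined by the data in $I_{j_1}^+$. Apply (4) with $j=j_1$ to the intersection of $B$ with these events. Then fix the data in $I_{j_1}$ by Fubini's theorem, and repeat with $j_2,\ldots,j_{s-1}$.

Let $E$ be the event that for some $g\in\mathcal G$ and some separated indices, $|X_{I_{j_i}\cap R}(g)|>\tau$ for all $i\le s$. There are at most $\ell^s$ choices of indices. By (8), and Lemma 3 with $\sigma=\Lambda b^{1/p}$,
$$\mathbb P(E)\le\sum_j\mathbb P(G_j^c)+(\ell M)^s\,\frac{2(120s)^{2d}}b\le2\ell\delta.$$

*The recursion at a good node.* Outside $E$, each $g$ satisfies $|X_{I_j\cap R}(g)|>\tau$ for fewer than $s$ odd indices $j$ and fewer than $s$ even ones. So outside $E$ we have $D_I\le\ell\tau+2s\max_jD_{I_j}$. To handle $E$, define
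$$Y=\max_{|i-j|\ge2}\min\{D_{I_i},D_{I_j}\}.$$
Every child, apart from one that maximizes $D_{I_j}$ and its neighbors, has $D_{I_j}\le Y$. Hence $D_I\le3\max_jD_{I_j}+\ell Y$ always. Since $2s\ge3$, the two bounds combine to give
$$D_I\le\ell\tau+2s\max_jD_{I_j}+\ell\,Y\mathbf 1_E.\tag{9}$$

Suppose $\|D_{I_j}\|_p\le a$ for all $j$. Then $\|\max_jD_{I_j}\|_p\le\ell^{1/p}a$. Nonadjacent children are more than $b$ apart, so Markov's inequality and the definition of $\alpha_b$ give
$$\mathbb P(Y^p>x)\le\ell^2\big(a^{2p}/x^2+\alpha_b\big).$$
We have $Y\le2b$ and $b^p\alpha_b\le Ab$. Using $\int_0^\infty\min\{y,z^2/x^2\}\,dx=2z\sqrt y$ and the definition of $\delta$,
$$\mathbb E[Y^p\mathbf 1_E]\le\int_0^\infty\min\Big\{2\ell\delta,\frac{\ell^2a^{2p}}{x^2}\Big\}dx+\ell^2\alpha_b(2b)^p\le\Big(\frac a\ell\Big)^p+2^pA\ell^2b.$$
Thus $\ell\|Y\mathbf 1_E\|_p\le a+2A\ell^3b^{1/p}$. Put $C_1=8s\ell+2A\ell^3$. Since $\ell^\varepsilon\ge6s$, inequality (9) yields
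$$\|D_I\|_p\le3s\ell^{1/p}a+C_1\Lambda b^\omega\le\tfrac12\ell^\omega a+C_1\Lambda b^\omega.\tag{10}$$

*Induction over the tree.* Nodes that do not meet $R$ have $D_I=0$. For a node $I$ that meets $R$, let $\nu(I)$ be the maximum, over $t\in I\cap R$, of the number of bad nodes $J$ with $t\in J\subset I$. We claim that
$$\|D_I\|_p\le2C_1\Lambda\,\ell^{\nu(I)}|I|^\omega.$$
For $|I|=1$ this holds because $D_I\le2$. At a good node it follows from (10) with $a=2C_1\Lambda\ell^{\nu(I)}b^\omega$. At a bad node, every child that meets $R$ has $\nu(I_j)\le\nu(I)-1$, so it follows from the triangle inequality.

The root $(0,\ell^{\bar h}]$ has length less than $\ell n$ and has $\nu\le\nu_0$. This proves (7). ∎

When $r>1$, we remove the factor $n^\varepsilon$ by applying Lemma 5 only to the remainder of a short chaining argument.

*Proof of Theorem 2.* For $r<1$, part (i) follows from Lemma 2(a) and Lemma 5 with $\mathcal G=\mathcal F$. The case $r=1$ follows because (2) then holds for every smaller $r$.

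Let $r>1$. Define
$$\theta=1-\frac1r,\qquad\kappa=\frac12-\frac1p,\qquad\eta=\frac\kappa{4d},\qquad\xi=\frac{\eta\theta\kappa}2,\qquad J=\lceil\eta\log_2n\rceil.$$
Let $\bar P=\frac1n\sum_{t\in S}P_t$. By Lemma 1, there are maps $\pi_j:\mathcal F\to\mathcal F$ that take at most $(30\cdot2^j)^d$ values and satisfy $\bar P|f-\pi_jf|\le2^{-j}$. We take $\pi_0$ to be constant.

For $j\ge1$, the class $\{\pi_jf-\pi_{j-1}f:f\in\mathcal F\}$ has at most $N_j=(30\cdot2^j)^{2d}$ members, each of $L_1(\bar P)$ norm at most $3\cdot2^{-j}$. We apply Lemma 2(c) to each of these classes with $j\le J$. The terms $N_jn^{1/p}$ sum to at most a constant, depending on $d$, times
$$n^{2d\eta+1/p}=n^{1/2-\kappa/2}\le n^{1/2-\xi}.$$

The remainder class $\mathcal G=\{f-\pi_Jf:f\in\mathcal F\}$ is admissible, and its members satisfy $\bar P|g|\le n^{-\eta}$. By Jensen's inequality, $\sum_{t\in S}(P_t|g|)^\theta\le n^{1-\eta\theta}$. So for $S'\subset S$, Lemma 2(b) gives
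$$\mathbb E|X_{S'}(g)|\le C\min\{|S'|,n^{1-\eta\theta}\}^{1/2}\le Cn^{(1-\eta\theta)\kappa}|S'|^{1/p}.$$
Lemma 5 with $\Lambda=Cn^{(1-\eta\theta)\kappa}$ and $\varepsilon=\xi$ then gives $\mathbb E D_{\mathcal G}(S)\le Ck_0n^{1/2-\xi}$.

Adding these bounds, for every $0\le i\le J$ we have
$$\mathbb E\sup_{f\in\mathcal F}|X_S(f-\pi_if)|\le C'\sqrt{dn}\sum_{j>i}\sqrt j\,2^{-j\theta/2}+Ck_0n^{1/2-\xi},\tag{11}$$
where $C'=C'(A,r)$ and $C=C(d,A,r,c)$. To finish, take $i=0$ and bound the single function $\pi_0f$ by Lemma 2(b). ∎

It remains to deduce the learning guarantee. Hanneke and Yang use $\beta$-mixing a second time at this point, to decouple the predictor from the point on which it is evaluated. We avoid this by holding each predictor fixed over a block, and applying Theorem 2 to that block as well.

*Proof of Theorem 1.* Write $D=D_{\mathcal F}$ and $\bar D(m)=\sup_{|S|=m}\mathbb E D(S)$. Fix an epoch $(N,2N]$ with $N=2^i$, and a block length $m$. Let $g$ be the predictor used on a block $B$, and put $\Delta_B=\sum_{t\in B^-\cup B}\Delta_t$. For $t\in B$ and $f\in\mathcal F$,
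$$\begin{aligned}mP_tg&\le\sum_{u\in B^-}P_ug+m\Delta_B\\&\le\sum_{u\in B^-}P_uf+2D(B^-)+1+m\Delta_B\\&\le mP_tf+2D(B^-)+1+2m\Delta_B.\end{aligned}$$
Also, $\sum_{t\in B}g(Z_t)\le\sum_{t\in B}P_tg+D(B)$, however $g$ depends on the data. Therefore
$$\sum_{t\in B}\Big(g(Z_t)-\inf_{f\in\mathcal F}P_tf\Big)\le D(B)+2D(B^-)+1+2m\Delta_B.$$

On every sequence of losses in $[0,1]$, and on every initial segment of the epoch, exponential weights has expected loss at most $\sqrt{N\ln(i+1)/2}$ above that of each of its $i+1$ experts (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). An incomplete block contributes at most $m$, and each $\Delta_t$ appears in at most two of the sums $\Delta_B$. So for $N<T'\le2N$,
$$\sum_{t=N+1}^{T'}\Big(\mathbb E\hat f_t(Z_t)-\inf_{f\in\mathcal F}P_tf\Big)\le\sqrt{N\ln(i+1)}+m+\frac Nm\big(3\bar D(m)+1\big)+4m\sum_{t\le2N}\Delta_t.\tag{12}$$

By Theorem 2, $\bar D(m)=O(m^\omega)$, where $\omega=1/2$ if $r>1$, and $\omega$ is any number in $(1/p,1)$ if $r\le1$. Let $m$ be the largest power of two not exceeding $N^{(1-\gamma)/(2-\omega)}$. By (1), the right side of (12) is
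$$O\Big(N^{1-(1-\gamma)\frac{1-\omega}{2-\omega}}\Big).$$
This exponent is at least $2/3$, so the first term of (12) is absorbed. The ratio $\frac{1-\omega}{2-\omega}$ equals $1/3$ at $\omega=1/2$, and tends to $\frac r{1+2r}$ as $\omega\downarrow1/p$. Summing over the epochs with $N<T$ completes the proof. ∎

## 3 Short-Range Dependence

In this section we suppose $r>1$. The leading term in Theorem 2 then involves neither $k_0$ nor $c$, so asymptotic statements carry no trace of the $\beta$-mixing coefficients. The first consequence extends the uniform central limit theorem of Arcones and Yu (1994) for bounded classes, by moving their rate condition from $\beta_k$ to $\alpha_k$.

**Theorem 3.** *Let the process be strictly stationary, with $\alpha_k=O(k^{-r})$ for some $r>1$ and $\beta_k<1$ for some $k$. Then $\big(n^{-1/2}X_{[1,n]}(f)\big)_{f\in\mathcal F}$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight centered Gaussian process with covariance*
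$$\operatorname{Cov}\big(f(Z_1),g(Z_1)\big)+\sum_{t\ge2}\Big(\operatorname{Cov}\big(f(Z_1),g(Z_t)\big)+\operatorname{Cov}\big(f(Z_t),g(Z_1)\big)\Big).$$

*Proof.* Bounded stationary sequences with $\sum_k\alpha_k<\infty$ satisfy the central limit theorem, with a possibly degenerate limit (Ibragimov and Linnik, 1971, Theorem 18.5.4). By the Cramér–Wold device, the finite-dimensional distributions converge.

Since $\bar P=P_1$, the maps $\pi_i$ can be chosen independently of $n$. By (11),
$$\lim_{i\to\infty}\limsup_{n\to\infty}\ n^{-1/2}\,\mathbb E\sup_{f\in\mathcal F}|X_{[1,n]}(f-\pi_if)|=0.$$
The level sets of $\pi_i$ form a finite partition of $\mathcal F$, and the oscillation of $X_{[1,n]}$ on each cell is at most twice this supremum. Asymptotic tightness and weak convergence follow from Theorems 1.5.6 and 1.5.4 of van der Vaart and Wellner (1996). ∎

### 3.1 Constant Drift Rate

For independent data with $\Delta_t\le\Delta$, an average excess risk of order $(d\Delta)^{1/3}$ is attainable (Barve and Long, 1997; Long, 1999; Hanneke and Yang, 2019). For small $\Delta$, the same holds under our assumptions, with the same dependence on $d$.

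**Theorem 4.** *Suppose (2) and (3) hold with $r>1$. There are $C_2=C_2(A,r)$ and $\Delta_*=\Delta_*(d,A,r,c,k_0)>0$ such that, if $0<\Delta\le\Delta_*$ and $\Delta_t\le\Delta$ for all $t$, then*
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\Big(\mathbb E\hat f_t(Z_t)-\inf_{f\in\mathcal F}P_tf\Big)\le C_2(d\Delta)^{1/3}.$$

*Proof.* Let $m$ be a power of two within a factor $2$ of $d^{1/3}\Delta^{-2/3}$. If $\Delta_*$ is small enough, Theorem 2(ii) gives $3\bar D(m)+1\le4C_0\sqrt{dm}$. For $N\ge m$, the right side of (12) is then at most
$$N\big(4C_0\sqrt{d/m}+8m\Delta\big)+o(N).$$
The epochs with $N<m$ contribute at most $m$ in total, and the epochs with $N<T$ have total length at most $2T$. ∎

## 4 Discussion and Open Problems

We first check that (2) and (3) do not force polynomial decay of $\beta_k$. Fix numbers $w_j\in[0,1]$. Independently for each $t\in\mathbb Z$ and $j\ge1$, form a pair $(U_{t,j},W_{t+j,j})$ as follows. Let $U_{t,j}$ be uniform on $\mathbb F_2^{2j}$. With probability $w_j$ the pair is *active*, and $W_{t+j,j}=(V,\langle U_{t,j},V\rangle)$ for an independent uniform nonzero vector $V$. Otherwise $W_{t+j,j}$ is a blank symbol. The process $Z_t=(U_{t,j},W_{t,j})_{j\ge1}$ is stationary.

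By orthogonality of characters, a pair of lag $j$ has maximal correlation at most $(4^j-1)^{-1/2}$. For independent pairs, the joint maximal correlation is the supremum of the individual ones (the Csáki–Fischer theorem; see Bradley, 2005, Section 5). Only pairs of lag at least $k$ can span a gap of length $k$, so $\alpha_k\le\frac14(4^k-1)^{-1/2}\le2^{-k}$.

Some active pair spans a given gap of length $k$ with probability $q_k=1-\prod_{j\ge k}(1-w_j)^{j-k+1}$. Outside this event, the joint law of past and future agrees with the product law. On it, a parity check fails with conditional probability at least $1/2$ under the product law, and never under the joint law. Thus $q_k/2\le\beta_k\le q_k$. Taking $w_j=((j+2)\ln(j+2))^{-2}$ gives $\beta_k\asymp1/\ln k$. If we instead keep only a sequence of always active pairs, with growing lags and disjoint time spans, then $\beta_k=1/2$ for every $k$. This nonstationary process is not $\beta$-mixing, and Theorem 2 still applies to it.

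The exponent in Theorem 2(i) cannot be lowered, even for one function. Given $n$, let $q=\lceil n^{1/p}\rceil$. Let $Z_t$ be constant on consecutive blocks of length $q$, with independent Bernoulli$(q^{-r})$ values. Then $\alpha_k\le k^{-r}$ and $\beta_1\le1/2$. The number of blocks of ones in $[1,n]$ is asymptotically Poisson with mean $1$. So for $f(z)=z$, the quantity $\mathbb E|X_{[1,n]}(f)|$ is of order $n^{1/(1+r)}$.

Condition (3) cannot be dropped from Theorem 2. Lubotzky, Phillips and Sarnak (1988) construct, for arbitrarily large degrees $q$, connected nonbipartite $q$-regular graphs of arbitrarily large girth whose nontrivial eigenvalues are at most $2\sqrt{q-1}$ in absolute value. Given $n\ge8$, take such a graph with $q\ge2n$, girth greater than $2n$, and at least $4n$ vertices. Its stationary random walk has $\alpha_k\le2^{-k}$.

The paths with at most $n$ vertices form a class of VC dimension at most $2$: of three vertices on such a path, any such path containing the outer two contains the third. With probability at least $1/2$ the walk does not backtrack up to time $n$, and its first $n$ positions then form a member of the class, of measure at most $1/4$. Hence $\mathbb E D_{\mathcal F}([1,n])\ge3n/8$. Concatenating independent walks on disjoint graphs with growing $n$ gives a single class, and a single process with $\alpha_k\le2^{-k}$, whose deviations are linear on arbitrarily long intervals.

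Several questions remain. We have not removed the factor $n^\varepsilon$ for $r\le1$, and it would be interesting to know whether the exact order is $n^{1/(1+r)}$ for $r<1$. We also do not know whether $\sum_k\alpha_k<\infty$ suffices in Theorem 3, since our chaining argument needs a polynomial margin. Finally, the constant $C$ in Theorem 2 grows very quickly with $d$ and $1/c$. The last example shows that it must depend on $c$, but the sample size at which the term $C_0\sqrt{dn}$ takes over may be far smaller than our proof indicates.

## A Proof of Lemma 2

We use two known facts (see Rio, 2017, Chapters 1 and 5). Let $\alpha$ be the strong mixing coefficient between a $\sigma$-field $\mathcal A$ and a real random variable $X$.

* If $|X|\le1$, and $X'$ is $\mathcal A$-measurable with $|X'|\le1$, then $|\operatorname{Cov}(X,X')|\le4\alpha$.
* If $X$ takes values in an interval of length $\lambda$, there is a variable $X^*$ with the law of $X$, independent of $\mathcal A$, such that $\mathbb E|X-X^*|\le2\lambda\alpha$. It is measurable with respect to $\mathcal A$, $X$ and an independent uniform variable.

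The first fact, together with $|g-P_ug|\le2$, gives
$$\big|\operatorname{Cov}\big(g(Z_t),g(Z_u)\big)\big|\le\min\big\{2P_t|g|,\ 4A|t-u|^{-r}\big\}.\tag{13}$$
If $r>1$, sum over $u$, using the first bound when $|t-u|\le(P_t|g|)^{-1/r}$ and the second otherwise. The sum is at most $C(P_t|g|)^\theta$, which proves (b).

For (a) and (c), let $\mathcal G$ have $N$ members and let $q=\lceil n^{1/p}\rceil$. Split $S$, in increasing order, into groups $S_1,S_2,\ldots$ of $q$ times each, the last possibly smaller. Groups of the same parity are more than $q$ apart.

For each $g$ separately, apply the second fact successively to $X_{S_1}(g),X_{S_3}(g),\ldots$. At each step, let $\mathcal A$ be generated by the data in the earlier odd groups and the uniform variables already used. Adjoining these independent variables does not increase the mixing coefficient. Do the same for the even groups. We obtain variables $X_i^*(g)$ with the laws of the $X_{S_i}(g)$, independent within each parity, such that
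$$\sum_i\mathbb E|X_{S_i}(g)-X_i^*(g)|\le4n\alpha_q\le4An^{1/p}.$$

These variables are centered and bounded by $2q$. Let $V=\max_g\sum_i\mathbb E X_{S_i}(g)^2$. Bernstein's inequality and a union bound, which need no independence between different functions, give
$$\mathbb E D_{\mathcal G}(S)\le C\Big(\sqrt{V\ln(2N)}+q\ln(2N)\Big)+4ANn^{1/p}$$
with a numerical constant $C$.

If $r>1$, then (b) and Jensen's inequality give $V\le Cnv^\theta$, which proves (c). If $r<1$, then (13) gives $V\le Cnq^{1-r}\le C'n^{2/p}$, and taking $N=1$ proves (a). ∎
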